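# Certified robust estimation for nonrandomly distributed data from self-selected pilot samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pilot-sample methods give efficient estimators when data are stored nonrandomly, but they need every machine to report a true gradient. We ask what can be inferred when any number of machines may be faulty and the master can only authenticate a few individual records. Each of $K$ machines holds $m=N/K$ records and selects $r$ of them by a public random rule. Consider modal regression in a regular linear model with fixed dimension, bounded covariates and a smooth kernel of fixed bandwidth. One round of reports gives a confidence interval that is asymptotically valid under every storage scheme and every behavior of the machines. Its length is of order $N^{-1/2}+1/(r\sqrt K)+\alpha$, where $\alpha$ is the unknown fraction of faulty machines. The efficiency of the global estimator is attained if $r^2/m\to\infty$ and $\alpha=o(N^{-1/2})$. For log-Lipschitz error densities, such as the $t$ and Cauchy densities, no valid one-round procedure achieves a smaller order, even with unlimited messages. For these errors and without faults, root-$N$ length costs order $\sqrt{NK}$ authenticated records in one round, and order $\sqrt N$, up to logarithms, in two or more rounds.

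**Keywords** Distributed data · Nonrandom storage · Modal regression · Faulty machines · Minimax lower bound

## 1 Introduction

Large data sets are usually spread over many worker machines, and a master machine must draw conclusions from short reports. One-shot methods average local estimators (Zhang et al., 2013), while iterative methods exchange gradients (Shamir et al., 2014; Jordan et al., 2019). Their standard analyses assume that each machine holds a random part of the sample. Wang et al. (2020) and Pan et al. (2021) removed this assumption by collecting a random pilot sample. Li et al. (2023) combined a pilot of size $n$ with the modal regression loss of Yao et al. (2012), aiming at global efficiency under arbitrary storage when $n^2/N\to\infty$. One of their reasons for seeking robustness was that worker machines break down.

Two difficulties remain. *First*, a robust loss protects against bad records but not against bad reports. One false gradient changes the pilot surrogate objective by an arbitrary linear function. *Second*, the usual defense against false reports is to compare machines with one another (Yin et al., 2018; Tu et al., 2021). Under nonrandom storage an honest machine can look very different from the others, so this comparison is unreliable.

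Several lines of work bear on these difficulties. Karimireddy et al. (2022) and Wu and Shi (2026) treat faulty machines under restricted forms of heterogeneity, and Cao et al. (2021) screen gradients with a trusted data set. Without trusted information, intervals that allow for an unknown amount of contamination or missingness must be much wider than usual (Luo and Gao, 2024; Ma et al., 2026). In computer science, Rothblum et al. (2013) verify a claimed proportion to accuracy $\varepsilon$ with about $\varepsilon^{-1}$ inspections and bits over many rounds, or about $\varepsilon^{-4/3}$ in one round; see also Couteau et al. (2026). Closest to our construction, Chaidos et al. (2024), following Goldwasser and Sipser (1986), show that order $1/\varepsilon$ selected elements are necessary and sufficient to prove a lower bound on the size of a set within a factor $1+\varepsilon$. Di Tillio et al. (2021) study when a strategically selected sample is more informative than a random one. To our knowledge, the optimal accuracy of inference from many untrusted machines that submit authenticated records has not been determined.

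In this article, we determine it for one round, in fixed dimension and under Conditions (A1)–(A3) below. We let the workers choose the pilot sample, by a rule under which a faulty worker can only weaken the bounds that its records support. With $r$ records per machine, the optimal length of a valid interval is of order

$$
\frac1{\sqrt N}+\frac1{r\sqrt K}+\alpha. \tag{1}
$$

A random pilot of the same size gives $1/\sqrt{rK}$. Thus, for $r\le\sqrt m$, a machine's $r$ self-selected records do the work of $r^2$ random ones. The procedure needs no initial estimator, no secret randomness and no honest majority.

The main issue in both bounds is the factor $\sqrt K$. If a threshold certificate is applied to each machine, all machines can use up its tolerance in the same direction, which gives only $1/r$. The usual coupling argument gives a lower bound of only $1/(rK)$. We close this gap from both sides. We also show that a second round lowers the total number of records needed for root-$N$ length from $\sqrt{NK}$ to nearly $\sqrt N$.

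Section 2 gives the method and its properties. Section 3 gives the lower bounds and the two-round procedure, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Self-selected pilot modal regression

### 2.1 Problem setup

There are $N=Km$ records $Z_i=(X_i,Y_i)\in R^p\times R$, with $p$ fixed. A *storage scheme* arranges them into $K$ lists of length $m$. It may depend on all the data and on additional randomness. Write $Z_{ki}$ for the record at address $i$ of machine $k$.

After the data are stored, an independent random seed is made public. In one round, all workers simultaneously send a report based on the seed and their own records. A report consists of an arbitrary message and some *exhibits* $(i,Z_{ki})$. The master can authenticate an exhibit, so a worker can select or withhold records but cannot forge them. Messages cannot be authenticated. Any later request for records counts as another round.

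A *faulty* worker may send any message with any genuine exhibits, or stay silent. Faulty workers may cooperate, and they know all the data, the true parameter and the seed. Their fraction $\alpha\in[0,1]$ is unknown to the master. The faulty set may depend on the data but not on the seed. This last restriction is needed only to bound the length of the interval.

Let $\phi$ be a kernel, $\phi_h(t)=h^{-1}\phi(t/h)$ and $\ell(z,\beta)=\phi_h(y-x^{\mathrm T}\beta)$. Collect the quantities needed for inference in one vector,

$$
F(z,\beta)=\big(\ell,\ \nabla\ell,\ \nabla^2\ell,\ \nabla\ell\,\nabla\ell^{\mathrm T}\big),\qquad
F_N(\beta)=\frac1N\sum_{i=1}^NF(Z_i,\beta)=(Q_N,G_N,H_N,S_N)(\beta).
$$

The global modal regression estimator $\hat\beta_N$ maximizes $Q_N$ over the parameter set $\mathscr H$. Put $\sigma(H,S)=\{(H^{-1}SH^{-1})_{11}\}^{1/2}$, with value $\infty$ if $H$ is singular. The global Wald interval for the first coefficient is

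$$
I_N=\hat\beta_{N1}\pm z_{\delta/2}\hat\sigma/\sqrt N,\qquad \hat\sigma=\sigma\{H_N(\hat\beta_N),S_N(\hat\beta_N)\}.
$$

Other linear combinations are treated in the same way. All intervals are intersected with the range of $\beta_1$ on $\mathscr H$, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

**Remark 1** Authentication may mean checking a submitted record against its source document. It is costly, and we count how often it is used. Some such assumption is unavoidable, because otherwise the workers could jointly simulate any data set.

### 2.2 Self-selected pilot sample and surrogate objective function

We begin with one machine $k$ and one function $w$ with values in $[1,3]$. The aim is to bound $\bar w=m^{-1}\sum_iw(Z_{ki})$ from below using $s\ge3$ exhibits.

The seed specifies a forest of $s$ rooted trees of depth $s$. The edges leaving each vertex have as *labels* the points of a Poisson process of rate 3 on $(0,\infty)$. Each edge also has a uniform address $i\in\{1,\ldots,m\}$ and a uniform mark in $[0,3]$. All these variables are independent.

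An edge is *open* if its mark is at most $w(Z_{ki})$. The *cost* of a path is its largest label. A *chain* is a path of $s$ open edges starting from a root. A worker proves that a path is a chain by exhibiting the records at its $s$ addresses. Let $T$ be the smallest cost of a chain.

**Algorithm 1 (cheapest chain).** Start at the roots. Among the unexamined edges leaving the vertices reached so far, examine one whose path from the root has least cost. If it is open, add its endpoint to the reached vertices. Stop on reaching depth $s$.

**Lemma 1** *For any fixed records, the law of $V=1/(\bar wT)$ depends only on $s$. Moreover,*

(a) *$v_s:=EV\ge6/7$ and $\operatorname{var}(V)\le100/s^2$;*

(b) *$P(|V-1|>u)\le5\cdot2^{-su/2}$ for $0<u\le1$;*

(c) *Algorithm 1 examines at most $12s^2$ edges in expectation.*

Hence $1/(v_sT)$ is exactly unbiased for $\bar w$, with standard deviation at most $35/s$. No worker can obtain a larger value by submitting a different chain.

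Next we reduce $F_N$ to such averages. Under Condition (A1) below, each $\beta$-derivative of $F(z,\beta)$ is bounded uniformly in $z$. Multiply $F$ by a smooth cutoff that equals one on $\mathscr H$ and is supported inside a cube. Expand each coordinate in a real Fourier series on that cube, ordering the terms by frequency. Integration by parts gives

$$
F(z,\beta)=\sum_{j\ge1}a_j\,g_j(z)\,b_j(\beta)\quad(\beta\in\mathscr H),\qquad |g_j|\le1,\quad\|b_j\|\le1, \tag{2}
$$

where the known constants $a_j>0$ decrease faster than every power of $j$.

Given $r\ge1$, let $s_j=\lfloor r/(4j^2)\rfloor$, and let $J$ be the number of indices with $s_j\ge3$. For $j\le J$, worker $k$ is asked for its cheapest chains of depth $s_j$ for $w=2+g_j$ and for $w=2-g_j$. All forests are independent. Let $T_{kj}^{+}$ and $T_{kj}^{-}$ be the costs of the submitted chains, with cost $\infty$ for a missing or invalid chain. Define the lower and upper readings

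$$
L_{kj}=\frac1{v_{s_j}T_{kj}^{+}}-2,\qquad U_{kj}=2-\frac1{v_{s_j}T_{kj}^{-}}. \tag{3}
$$

The seed also gives each worker an independent uniform address $i_k$, whose record must be exhibited. For $j>J$, put $L_{kj}=U_{kj}=g_j(Z_{ki_k})$. If that record is missing, put $L_{kj}=-2$ and $U_{kj}=2$.

Let $L_j$ and $U_j$ be the averages over $k$. For $\gamma\in(0,1)$, define the surrogate and its error radius by

$$
\widetilde F(\beta)=\sum_ja_jL_jb_j(\beta),\qquad
\Delta=\sum_ja_j(U_j-L_j)_++\frac\tau\gamma,\qquad
\tau=\frac{400\sum_jj^2a_j}{r\sqrt K}. \tag{4}
$$

Write $\widetilde F=(\widetilde Q,\widetilde G,\widetilde H,\widetilde S)$, and let

$$
\mathcal B=\Big\{\beta\in\mathscr H:\ \widetilde Q(\beta)\ge\max_{\mathscr H}\widetilde Q-2\Delta,\ \|\widetilde G(\beta)\|\le\Delta\Big\}.
$$

Let $\widetilde\sigma$ be the supremum of $\sigma(H,S)$ over symmetric $H$ and positive semidefinite $S$ lying within $\Delta$ of $\widetilde H(\beta)$ and $\widetilde S(\beta)$ for some $\beta\in\mathcal B$. The estimator $\widetilde\beta_N$ is any point of $\mathcal B$, and the interval is

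$$
\widetilde I_N=\Big[\min_{\mathcal B}\beta_1-z_{\delta/2}\widetilde\sigma/\sqrt N,\ \ \max_{\mathcal B}\beta_1+z_{\delta/2}\widetilde\sigma/\sqrt N\Big]. \tag{5}
$$

If $\mathcal B$ or the set of admissible $(H,S)$ is empty, the master reports an arbitrary point and the whole range.

**Remark 2** Proving a lower bound on a count by a long path in a nearly critical random tree is the idea of the Telescope construction of Chaidos et al. (2024). For a single machine, the order $1/r$ is essentially theirs. Our version uses the cheapest chain, whose cost is an exact scale pivot. This makes (3) unbiased for honest workers whatever their records, so the errors average over machines under arbitrary storage.

### 2.3 Theoretical properties and algorithm

We use the following conditions.

(A1) $\mathscr H$ is compact and convex, and $\|X_i\|\le C_0$ for a known $C_0$. The bandwidth $h$ is fixed. The kernel $\phi$ and each of its derivatives are bounded.

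(A2) The records are i.i.d. with $Y=X^{\mathrm T}\beta_0+\epsilon$, where $\beta_0$ lies in a fixed closed ball $\mathscr H_0$ of positive radius in the interior of $\mathscr H$. The error is independent of $X$ and has a density $f$, and $\Sigma=E(XX^{\mathrm T})$ is positive definite. The function $t\mapsto E\phi_h(\epsilon-t)$ is uniquely maximized at zero, and $E\ddot\phi_h(\epsilon)<0$.

The Gaussian kernel with any symmetric unimodal $f$ satisfies the requirements on $\phi$ and $f$. No moment of $\epsilon$ is needed. The laws of $X$ and $\epsilon$ are fixed, and the procedure does not use them.

**Theorem 1** *Under (A1), fix any records, any storage and any $K,m,r\ge1$. Probabilities refer to the seed.*

(a) *An honest worker submits at most $r$ exhibits and examines at most $2r^2$ edges in expectation.*

(b) *With probability at least $1-\gamma$, simultaneously for all behaviors of all workers,*
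$$\sup_{\beta\in\mathscr H}\|\widetilde F(\beta)-F_N(\beta)\|\le\Delta.$$

(c) *$E\Delta\le C\{\alpha+1/(\gamma r\sqrt K)\}$, where $C$ depends only on $p,\mathscr H,C_0,\phi$ and $h$.*

Theorem 1 assumes no model for the responses, so it also applies when the stored data contain outliers. The next result gives its statistical consequences.

**Theorem 2** *Suppose (A1) and (A2) hold and $N\to\infty$. The following hold uniformly over $\beta_0\in\mathscr H_0$, $K$, $r$, the storage scheme and the behavior of the workers.*

(a) *With probability at least $1-\gamma-o(1)$,*
$$I_N\subseteq\widetilde I_N,\qquad|\widetilde I_N|\le|I_N|+C\Delta,\qquad\|\widetilde\beta_N-\hat\beta_N\|\le C\Delta.$$

(b) *The coverage of $\widetilde I_N$ is at least $1-\delta-\gamma-o(1)$. With probability at least $1-2\gamma-o(1)$, its length is at most $C_\gamma$ times (1).*

(c) *If $r^2/m\to\infty$, $\alpha=o(N^{-1/2})$ and $\gamma=(m/r^2)^{1/4}$, then $|\widetilde I_N|/|I_N|\to_p1$ and*
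$$\sqrt N(\widetilde\beta_N-\beta_0)\to_dN\big(0,\xi(h)\Sigma^{-1}\big),\qquad\xi(h)=\frac{E\dot\phi_h^2(\epsilon)}{\{E\ddot\phi_h(\epsilon)\}^2}.$$

The limit in (c) is that of the global estimator. When $r$ is of order $\sqrt m$, each worker examines only $O(m)$ edges in expectation. The whole procedure is as follows.

**Algorithm 2 (one round).**

1. Announce the seed.
2. Each worker runs Algorithm 1 on its $2J$ forests. It submits the chains, their records and $Z_{ki_k}$.
3. The master authenticates the exhibits, checks the chains and computes (3) and (4).
4. The master outputs $\widetilde\beta_N$ and the interval (5).

## 3 Optimality and the value of a second round

### 3.1 Lower bounds

We now allow arbitrary procedures. Messages may have any length, computation is unrestricted, and the laws of $X$ and $\epsilon$ may be known. Any private coins of honest workers can be included in the seed.

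Call an interval *valid* if it covers $\beta_{01}$ with probability at least $0.9$ for every $\beta_0\in\mathscr H_0$, every storage scheme and every behavior of any number of faulty workers. The *benign case* is the one in which $\beta_0$ is the center of $\mathscr H_0$, storage is random and all workers are honest.

(A3) The density $f$ is positive and $\log f$ is Lipschitz.

This holds for the $t$, Cauchy, logistic and Laplace densities.

**Theorem 3** *Under (A1)–(A3), there is $c>0$, depending only on $f$, $C_0$ and $\mathscr H_0$, such that every valid interval $I$ satisfies the following.*

(a) *Suppose there is one round and honest worker $k$ submits at most $r_k$ exhibits, where $r_k$ may depend on the seed. If $\sum_k\min(m,r_k^2)\le W$ for a constant $W\ge1$, then $P(|I|\ge cW^{-1/2})\ge1/2$ in the benign case.*

(b) *For any number of rounds and at most $n\ge1$ exhibits in total, $P\{|I|\ge c(N^{-1/2}+n^{-1})\}\ge1/2$ in the benign case.*

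(c) *For any number of rounds and exhibits, and any $\alpha\in\{1/K,\ldots,1\}$, there is a storage scheme with $\alpha K$ silent workers under which $P(|I|\ge c\alpha)\ge1/2$ at the center of $\mathscr H_0$.*

(d) *Replace (A3) by finite Fisher information of $f$, and suppose $W=o(N)$ in (a). Then, for every fixed $M$ and all large $N$, $P(|I|\ge M/\sqrt N)\ge1/2$ in the benign case.*

With $\delta=0.05$ and $\gamma=0.01$, the interval (5) is valid for large $N$. Taking $W=K\min(m,r^2)$ in (a), and using (c), shows that **(1) is the optimal order in one round under (A1)–(A3)**.

Unequal allocation does not make root-$N$ length cheaper. If $\sum_kr_k\le n$, we may take $W=n\sqrt m$. Root-$N$ length therefore requires $n$ of order at least $\sqrt{NK}$, and by (d) this includes normal errors. Without faults, Algorithm 2 with $r=\lceil\sqrt m\rceil$ attains this order.

The key to (a) is the next lemma. Let $\mu_\theta$ be the law of $m$ independent Bernoulli$(\theta)$ bits, and let $\rho(\nu,\mu)=\sum_b\{\nu(b)\mu(b)\}^{1/2}$ be the Hellinger affinity.

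**Lemma 2** *Assign to each $b\in\{0,1\}^m$ a set $\mathcal E(b)$ of at most $r$ coordinates, and let $0<\eta\le1/4$. From $B\sim\mu_{1/2+\eta}$ one can generate a random string $\widetilde B$ that always agrees with $B$ on $\mathcal E(\widetilde B)$ and whose law $\nu$ satisfies*

$$\rho(\nu,\mu_{1/2})\ge\exp\{-25\eta^2\min(m,r^2)\}.$$

In words, a worker with biased data can invent a nearly unbiased data set whose required exhibits are all genuine. The loss of affinity is quadratic in $r\eta$, whatever the selection rule. This produces the factor $\sqrt K$.

### 3.2 Two rounds

A second round lets the master decide where to demand precision after the workers have stated their averages. We combine Lemma 1 with the multiscale allocation known as Levin's work investment strategy (Goldreich, 2017).

Given a total budget $n$, let $M=\lfloor c_1n/\log^2n\rfloor$ for a small absolute constant $c_1$. Let $J'$ be the least positive integer with $\sum_{j>J'}a_j\le1/M$, and put $A=\sum_{j\le J'}a_j$.

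In the first round, worker $k$ states values $c_{kj}\in[-1,1]$ for its averages of $g_j$, $j\le J'$. Missing values are set to zero. A fresh public seed then specifies $M$ independent tests. Test $l$ draws $k$ uniformly and $j\le J'$ with probability $a_j/A$. For each sign, it asks worker $k$ for a chain for $2\pm g_j$ of depth $\lceil4M(\log_2M)/l\rceil$. The test is passed if, for both signs,

$$
1/\text{cost}\ \ge\ 2\pm c_{kj}-3l/M. \tag{6}
$$

If $R$ tests fail, the master sets

$$
\widetilde F(\beta)=\sum_{j\le J'}a_j\Big(\frac1K\sum_kc_{kj}\Big)b_j(\beta),\qquad
\Delta=\frac{6A\{2R+2\log(1/\gamma)+1\}+1}{M}.
$$

**Theorem 4** *Under (A1), for all large $n$ and any records and storage, this procedure uses at most $n$ exhibits, and each first-round message has $n^{o(1)}$ numbers. For every behavior of the workers, $\sup_{\mathscr H}\|\widetilde F-F_N\|\le\Delta$ with probability at least $1-\gamma-10/M$, and*

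$$E\Delta\le C\Big\{\alpha+\frac{\log(e/\gamma)\log^2n}{n}\Big\}.$$

*If (A2) also holds and $n,N\to\infty$, Theorem 2(a) holds for this $\widetilde F$ and $\Delta$. If moreover $n/(\sqrt N\log^2n)\to\infty$, $\alpha=o(N^{-1/2})$ and $\gamma\to0$ slowly enough, the conclusions of Theorem 2(c) hold.*

By Theorem 3(b) and (c), under (A1)–(A3) further rounds can improve the order of the length by at most a factor $\log^2n$.

## 4 Summary and discussions

We have studied inference when neither the storage scheme nor the reports can be trusted. A random pilot sample supports accuracy $n^{-1/2}$. A pilot of the same total size chosen by the workers supports $\sqrt K/n$ in one round and nearly $1/n$ in two, until the sampling error $N^{-1/2}$ or the fault level $\alpha$ is reached. Under (A1)–(A3) these orders are optimal, the second up to logarithms.

The results have several limitations. The constants are not optimized and grow quickly with $p$ through (2), and we report no numerical experiments. The bandwidth is fixed, and the smoothness in (A1) excludes the Huber and check losses. The seed is an ideal public random table, of which only finitely many entries are consulted. The lower bounds concern authentication of individual records and do not apply to cryptographic proofs about a previously committed data set. The optimal dependence on a growing dimension, and the exact constant when $r$ is proportional to $\sqrt m$, remain open.

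## Appendix

**Proof of Lemma 1** Given the records, edges are open independently with probability $\bar w/3$. Multiply all labels by $\bar w$. The open edges leaving the vertices then form independent Poisson processes of rate one, so the law of $V$ depends only on $s$.

Let $u_j(\lambda)$ be the probability that a given root has an open path of $j$ edges with rescaled cost at most $\lambda$. Then

$$
u_0=1,\qquad u_{j+1}=1-e^{-\lambda u_j},\qquad P(V\ge y)=1-\{1-u_s(1/y)\}^s.
$$

For $x>0$ we have $(1-e^{-x})^{-1}=\frac12+\frac12\coth(x/2)\ge\frac12+\frac1x$. With $y=1/\lambda$, this gives $1/u_{j+1}\ge\frac12+y/u_j$. Hence $1/u_s\ge\frac12\sum_{j=0}^sy^j$, and

$$
P(V\ge y)\le\frac{2s}{\sum_{j=0}^sy^j}. \tag{7}
$$

For $\lambda\ge1$, induction gives $1-u_j\le\lambda^{-2}$. Indeed, this bound implies $1-u_{j+1}\le e^{-\lambda+1/\lambda}$, and $\lambda-1/\lambda\ge2\log\lambda$. Therefore

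$$
P(V<y)\le y^{2s},\qquad0\le y\le1. \tag{8}
$$

By (8), $EV\ge1-1/(2s+1)\ge6/7$. For $y=1+x/s$ with $x>0$ and $s\ge3$,

$$
\sum_{j=0}^sy^j\ge\sum_{j=0}^s\binom j3\frac{x^3}{s^3}=\binom{s+1}4\frac{x^3}{s^3}\ge\frac{sx^3}{81}.
$$

Thus (7) and (8) give

$$
s^2E(V-1)^2\le\int_0^\infty2x\{\min(1,162x^{-3})+e^{-2x}\}\,dx=3\cdot162^{2/3}+\tfrac12<100.
$$

This proves (a).

For $y=1+u$, the terms with $j\ge s/2$ show that the sum in (7) is at least $(s/2)(1+u)^{s/2}\ge(s/2)2^{su/2}$. Also $(1-u)^{2s}\le2^{-su/2}$. This proves (b).

For (c), fix one tree and consider its edges at depth $j$ whose ancestors are all open. Their rescaled path costs have intensity $(3/\bar w)j\lambda^{j-1}\le3j\lambda^{j-1}$. Such an edge is examined only if none of the other $s-1$ trees has a cheaper chain. Those trees are independent of the fixed one, and this event has probability at most $\min(1,\lambda^{-2(s-1)})$. The expected number of examined edges is therefore at most

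$$
3s\sum_{j=1}^s\Big(1+\frac j{2s-2-j}\Big)\le12s^2.\qquad\square
$$

**Proof of Theorem 1** If $r<12$, then $J=0$ and there is one exhibit. Otherwise there are at most $1+2\sum_js_j\le1+\pi^2r/12\le r$. By Lemma 1(c), the expected number of examined edges is at most $24\sum_js_j^2\le2r^2$. This proves (a).

Let $\bar g_{kj}$ be the average of $g_j$ on machine $k$, and let $\bar g_j$ be its average over all records. Let $L_{kj}^*$ and $U_{kj}^*$ be the readings that an honest worker would produce. Every chain costs at least as much as the cheapest one. Hence, for every behavior,

$$
-2\le L_{kj}\le L_{kj}^*,\qquad U_{kj}^*\le U_{kj}\le2. \tag{9}
$$

The starred readings have mean $\bar g_{kj}$ and are independent across $k$. Their standard deviations are at most $200j^2/r$. For $j\le J$, this follows from the bound $35/s_j$ and $s_j\ge3r/(16j^2)$. For $j>J$, it follows from $|g_j|\le1<12j^2/r$. Consequently,

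$$
D=\sum_ja_j\big(|L_j^*-\bar g_j|+|U_j^*-\bar g_j|\big)\quad\text{satisfies}\quad ED\le\tau.
$$

The variable $D$ does not depend on what the workers do. By (9),

$$
-|L_j^*-\bar g_j|\ \le\ \bar g_j-L_j\ \le\ U_j-L_j+|U_j^*-\bar g_j|.
$$

Together with (2), this gives

$$
\sup_{\mathscr H}\|\widetilde F-F_N\|\le\sum_ja_j(U_j-L_j)_++D.
$$

Markov's inequality now proves (b).

For (c), (9) gives

$$
(U_j-L_j)_+\le4\alpha+\Big|\frac1K\sum_{k\text{ honest}}(U_{kj}^*-L_{kj}^*)\Big|.
$$

The honest set does not depend on the seed, so the last term has expectation at most $400j^2/(r\sqrt K)$. Thus $E\Delta\le4\alpha\sum_ja_j+\tau+\tau/\gamma$. $\square$

**Proof of Theorem 2** By (A2), $E\ell(Z,\beta)$ is uniquely maximized at $\beta_0$, where its Hessian $E\ddot\phi_h(\epsilon)\Sigma$ is negative definite. The function $F$ is bounded and Lipschitz in $\beta$, uniformly in $z$, so $F_N$ converges to its mean uniformly on compact sets. Standard M-estimation theory (van der Vaart, 1998, Theorems 5.7 and 5.23) gives

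$$\sqrt N(\hat\beta_N-\beta_0)\to_dN(0,\xi(h)\Sigma^{-1}),$$

and the coverage of $I_N$ tends to $1-\delta$.

Uniform convergence also gives constants $c_2,\Delta_0>0$ and a ball $\mathcal N$ of fixed radius about $\beta_0$, interior to $\mathscr H$, such that with probability tending to one:

- $H_N\preceq-c_2I$ on $\mathcal N$;
- $Q_N<\max_{\mathscr H}Q_N-4\Delta_0$ on $\mathscr H\setminus\mathcal N$;
- $c_2\le\hat\sigma\le1/c_2$.

These statements concern only the pooled sample. They are uniform in $\beta_0$, because the law of $F_N(\beta_0+\cdot)$ does not depend on $\beta_0$.

Work on this event and the event of Theorem 1(b). Since $G_N(\hat\beta_N)=0$, we have $\hat\beta_N\in\mathcal B$ and $\hat\sigma\le\widetilde\sigma$. Hence $I_N\subseteq\widetilde I_N$.

Suppose $\Delta\le\Delta_0$. Every $\beta\in\mathcal B$ satisfies $Q_N(\beta)\ge\max Q_N-4\Delta$ and $\|G_N(\beta)\|\le2\Delta$. Thus $\beta\in\mathcal N$, and strong concavity gives $\|\beta-\hat\beta_N\|\le2\Delta/c_2$. Every pair $(H,S)$ in the definition of $\widetilde\sigma$ is then within $C\Delta$ of $(H_N,S_N)(\hat\beta_N)$. After decreasing $\Delta_0$ if necessary, $\widetilde\sigma\le\hat\sigma+C\Delta$. This gives both remaining inequalities in (a). If $\Delta>\Delta_0$, they follow from the boundedness of $\mathscr H$.

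Part (b) follows from (a), Theorem 1(c) and Markov's inequality. Under the assumptions of (c), we have $\gamma\to0$ and

$$\sqrt N\,E\Delta\le C\{\sqrt N\alpha+(m/r^2)^{1/4}\}\to0.$$

Part (a) and Slutsky's theorem complete the proof. $\square$

**Proof of Lemma 2** The choice $\widetilde B=B$ gives affinity at least $(1-4\eta^2)^{m/4}\ge e^{-2m\eta^2}$. It remains to achieve $e^{-25r^2\eta^2}$. If $r=0$, take an independent uniform string. Assume $r\ge1$.

*Step 1.* A *clause* requires a string to disagree with a given pattern somewhere on a given set of at most $r$ coordinates. We claim that every intersection $\mathcal A$ of clauses satisfies

$$
\mu_{1/2+\eta}(\mathcal A)\le\mu_{1/2}(\mathcal A)^\kappa,\qquad\kappa=e^{-14r\eta}. \tag{10}
$$

The argument is an entropy form of the satisfiability coding lemma of Paturi et al. (1999); see also Scheder and Tan (2013).

We may assume that $\mathcal A$ is neither empty nor the whole cube. Put $q(\theta)=\mu_\theta(\mathcal A)$ for $\theta\in[1/4,3/4]$. For $b\in\mathcal A$, let $d(b)$ count the coordinates whose flip takes $b$ out of $\mathcal A$. Differentiation shows that $|q'(\theta)|$ is at most the sum over $i$ of the probability that flipping bit $i$ changes membership in $\mathcal A$. That event does not depend on bit $i$, and each value of the bit has probability at least $1/4$. Hence

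$$
|q'(\theta)|\le4q(\theta)\,E_\theta\{d(B)\mid\mathcal A\}. \tag{11}
$$

The Kullback–Leibler divergence of $\mu_\theta(\cdot\mid\mathcal A)$ from $\mu_\theta$ is $\log\{1/q(\theta)\}$. Expand it by the chain rule, revealing the coordinates in a uniformly random order. All terms are nonnegative.

If flipping bit $i$ takes $b$ out of $\mathcal A$, then some clause is satisfied by $b$ through coordinate $i$ alone. With probability at least $1/r$, coordinate $i$ is revealed last among the coordinates of that clause. Its value is then forced by the earlier coordinates and $\mathcal A$, so its conditional divergence is at least $\log(4/3)$. Therefore

$$
\log\frac1{q(\theta)}\ge\frac{\log(4/3)}r\,E_\theta\{d(B)\mid\mathcal A\}. \tag{12}
$$

Since $4/\log(4/3)<14$, (11) and (12) show that $\log\log\{1/q(\theta)\}$ has derivative at most $14r$ in absolute value. Integrating from $1/2$ to $1/2+\eta$ gives (10).

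*Step 2.* Say that $\tilde b$ is *available* from $b$ if the two strings agree on $\mathcal E(\tilde b)$. Every string is available from itself. Let $\mathcal V$ be the set of laws of $\widetilde B$ obtained by randomized choices of a string available from $B\sim\mu_{1/2+\eta}$. This set is compact and convex.

For a positive function $u$ on the cube, let $u^*(b)$ be the maximum of $u$ over the strings available from $b$. Then $u^*\ge u$ and $\max_{\nu\in\mathcal V}E_\nu u=E_{1/2+\eta}u^*$. Also,

$$
\rho(\nu,\mu_{1/2})=\inf_{u>0}\tfrac12\{E_\nu u+E_{1/2}(1/u)\}.
$$

The expression is continuous, affine in $\nu$ and convex in $u$. Since $\mathcal V$ is compact and convex, the minimax theorem of Sion (1958) allows the maximum and infimum to be exchanged. Thus

$$
\max_{\nu\in\mathcal V}\rho(\nu,\mu_{1/2})\ge\inf_{u>0}\tfrac12\{E_{1/2+\eta}u^*+E_{1/2}(1/u^*)\}. \tag{13}
$$

*Step 3.* The set $\{u^*\le t\}$ is an intersection of clauses, one for each $\tilde b$ with $u(\tilde b)>t$. Let $G$ be the quantile function of $u^*$ under $\mu_{1/2}$. By (10), the law of $u^*$ under $\mu_{1/2+\eta}$ stochastically dominates that of $G(\zeta)$, where $\zeta$ has density $\kappa x^{\kappa-1}$ on $(0,1)$. For every $u$, the quantity minimized in (13) is therefore at least

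$$
\frac12\int_0^1\Big\{\kappa x^{\kappa-1}G(x)+\frac1{G(x)}\Big\}dx
\ \ge\ \int_0^1\sqrt{\kappa x^{\kappa-1}}\,dx
=\frac{2\sqrt\kappa}{1+\kappa}=\frac1{\cosh(7r\eta)}.
$$

Since $\cosh x\le e^{x^2/2}$, this is at least $e^{-25r^2\eta^2}$. $\square$

**Proof of Theorem 3** Let $\beta^\circ$ be the center of $\mathscr H_0$. Let $P$ and $Q$ be the laws of one record at $\beta^\circ$ and at $\beta^\circ+te_1\in\mathscr H_0$, where $t>0$. Suppose that a scenario under $P$ and a scenario under $Q$ give laws of the master's view within total variation distance $0.3$. In the first scenario, validity implies that $I$ contains both $\beta_1^\circ$ and $\beta_1^\circ+t$ with probability at least $0.9+0.6-1=1/2$. It suffices to construct such scenarios.

By (A1) and (A3), there is $c_0>0$ such that, for $0<\eta\le1/4$ and $t=c_0\eta$, we have $\beta^\circ+te_1\in\mathscr H_0$ and $|dQ/dP-1|\le2\eta$. Then

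$$
P^1=P+\frac{Q-P}{2\eta},\qquad P^0=P-\frac{Q-P}{2\eta}
$$

are probability measures. For each of the $N$ positions, draw independently a pair $(Z^0,Z^1)\sim P^0\times P^1$ and a bit $B$, and let the record be $Z^B$. Fair bits give a sample from $P$, and Bernoulli$(1/2+\eta)$ bits give a sample from $Q$. The pairs have the same law in both cases. Under $Q$, faulty workers can generate the bits and pairs from their conditional law given the records.

(a) Take random storage under both laws, and let all workers be faulty under $Q$. Given the seed and the pairs, the honest report of worker $k$ is a function of its bit string $b$. Let $\mathcal E_k(b)$ be the set of exhibited addresses. Under $Q$, the workers independently generate strings $\widetilde B_k$ by Lemma 2 and send the honest reports for those strings. All exhibits are genuine. The strategy is measurable, because there are only finitely many possible maps $\mathcal E_k$.

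Conditionally on the seed and the pairs, the law of $(\widetilde B_1,\ldots,\widetilde B_K)$ has affinity at least $e^{-25W\eta^2}$ with the uniform law. Total variation is at most $(1-\rho^2)^{1/2}$. The view is therefore within

$$
\sqrt{50W}\,\eta \tag{14}
$$

of the view in the benign case. Take $\eta=1/(30\sqrt W)$.

(b) With honest workers under both laws, the affinity is at least $e^{-2N\eta^2}$. Taking $\eta=1/(8\sqrt N)$ gives the term $N^{-1/2}$.

For the other term, let the workers under $Q$ form $\widetilde B$ from $B$ by changing each one to zero independently with probability $\eta/(1/2+\eta)$. Then $\widetilde B$ is uniform. Given $\widetilde B$, the pairs and all the randomness of the procedure, each position differs from $B$ with probability at most $2\eta$. The workers follow the honest procedure for $\widetilde B$, and stop if it calls for an exhibit at a changed position. This happens with probability at most $2n\eta$. Take $\eta=1/(8n)$. Both bounds concern the benign case, so the larger of them applies.

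(c) Use the coupling in (b) with $\eta=\alpha/4$. The expected number of changed positions is $\eta N$, so there are at most $\alpha N$ with probability at least $3/4$. In both scenarios, store the changed positions first, and let the first $\alpha K$ workers be silent. Under each law this is a randomized storage scheme. The two views coincide with probability at least $3/4$.

(d) The model is differentiable in quadratic mean, with score $\dot l=-X_1f'(\epsilon)/f(\epsilon)$ in direction $e_1$. Choose a bounded $\psi$ with $E_P\psi=0$ and $M\|\dot l-\psi\|_{L^2(P)}\le0.1$. Put $t=M/\sqrt N$ and $dQ'=(1+t\psi)\,dP$. Then

$$
N\int\big(\sqrt{dQ}-\sqrt{dQ'}\big)^2\to\frac{M^2}4\|\dot l-\psi\|_{L^2(P)}^2,
$$

so $Q^N$ and $Q'^N$ are within total variation distance $0.05+o(1)$. Let the workers use the strategy in (a) designed for $Q'$, with $\eta=t(1+\|\psi\|_\infty)/2$. It produces genuine exhibits for any records. The bound (14) tends to zero because $W=o(N)$. The view under $Q$ is thus within $0.05+o(1)$ of the benign view. $\square$

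**Proof of Theorem 4** The number of exhibits is at most $8M(\log_2M)(1+\log M)+2M$, which is at most $n$ if $c_1$ is small. The decay of $a_j$ gives $J'=n^{o(1)}$.

Apply Lemma 1(b) to the two forests of test $l$, with $u=l/M$. Each violates $|V-1|\le l/M$ with probability at most $5/M^2$. Except with probability $10/M$, all $2M$ forests therefore satisfy $|1/T-\bar w|\le3l/M$. Put $e_{kj}=c_{kj}-\bar g_{kj}$. On this event, (6) shows that honest workers pass, and that test $l$ fails whenever the selected pair $(k,j)$ has $|e_{kj}|>6l/M$.

Condition on the first round, and let

$$\bar e=\frac1{AK}\sum_k\sum_{j\le J'}a_j|e_{kj}|.$$

Let $R_0$ count the tests whose selected pair has $|e_{kj}|>6l/M$. It is a sum of independent indicators. Since $|e_{kj}|\le2$, its mean satisfies $ER_0\ge M\bar e/6-1$. The Chernoff bound gives, with probability at least $1-\gamma$,

$$
R_0\ge ER_0-\sqrt{2\log(1/\gamma)\,ER_0}\ge\tfrac12ER_0-\log(1/\gamma).
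$$

On the intersection of the two events $R\ge R_0$, and so $\bar e\le6\{2R+2\log(1/\gamma)+1\}/M$. By (2),

$$\sup_{\mathscr H}\|\widetilde F-F_N\|\le A\bar e+1/M\le\Delta.$$

A test can fail only if it selects a faulty worker or one of its forests violates the bound on $V$. Hence $ER\le\alpha M+10/M$, which gives the bound on $E\Delta$. The proof of Theorem 2 uses only the uniform error bound and the size of $\Delta$, so the remaining assertions follow from it. $\square$

## References

Cao, X., Fang, M., Liu, J., Gong, N. Z. (2021). FLTrust: Byzantine-robust federated learning via trust bootstrapping. *Network and Distributed System Security Symposium*.

Chaidos, P., Kiayias, A., Reyzin, L., Zinovyev, A. (2024). Approximate lower bound arguments. *Advances in Cryptology, EUROCRYPT 2024*.

Couteau, G., Melissaris, N., Paris, T. (2026). Interactive proofs of proximity for model evaluation. arXiv:2609.32007.

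Di Tillio, A., Ottaviani, M., Sørensen, P. N. (2021). Strategic sample selection. *Econometrica, 89,* 911–953.

Goldreich, O. (2017). *Introduction to property testing*. Cambridge: Cambridge University Press.

Goldwasser, S., Sipser, M. (1986). Private coins versus public coins in interactive proof systems. *ACM Symposium on Theory of Computing*, 59–68.

Jordan, M. I., Lee, J. D., Yang, Y. (2019). Communication-efficient distributed statistical inference. *Journal of the American Statistical Association, 114,* 668–681.

Karimireddy, S. P., He, L., Jaggi, M. (2022). Byzantine-robust learning on heterogeneous datasets via bucketing. *International Conference on Learning Representations*.

Li, S., Wang, K., Xu, Y. (2023). Robust estimation for nonrandomly distributed data. *Annals of the Institute of Statistical Mathematics, 75,* 493–509.

Luo, Y., Gao, C. (2024). Adaptive robust confidence intervals. arXiv:2410.22647.

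Ma, T., Verchand, K. A., Gao, C., Samworth, R. J. (2026). Adaptive confidence intervals with missing data. arXiv:2609.28336.

Pan, R., Ren, T., Guo, B., Li, F., Li, G., Wang, H. (2021). A note on distributed quantile regression by pilot sampling and one-step updating. *Journal of Business and Economic Statistics*. https://doi.org/10.1080/07350015.2021.1961789.

Paturi, R., Pudlák, P., Zane, F. (1999). Satisfiability coding lemma. *Chicago Journal of Theoretical Computer Science*, Article 11.

Rothblum, G. N., Vadhan, S., Wigderson, A. (2013). Interactive proofs of proximity: Delegating computation in sublinear time. *ACM Symposium on Theory of Computing*, 793–802.

Scheder, D., Tan, L.-Y. (2013). On the average sensitivity and density of k-CNF formulas. *APPROX-RANDOM 2013*.

Shamir, O., Srebro, N., Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *International Conference on Machine Learning, 32,* 1000–1008.

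Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics, 8,* 171–176.

Tu, J., Liu, W., Mao, X., Chen, X. (2021). Variance reduced median-of-means estimator for Byzantine-robust distributed inference. *Journal of Machine Learning Research, 22*(84), 1–67.

van der Vaart, A. W. (1998). *Asymptotic statistics*. Cambridge: Cambridge University Press.

Wang, F., Huang, D., Zhu, Y., Wang, H. (2020). Efficient estimation for generalized linear models on a distributed system with nonrandomly distributed data. arXiv:2004.02414.

Wu, X., Shi, J. Q. (2026). Heterogeneity-calibrated Byzantine-robust distributed composite quantile regression. arXiv:2609.19701.

Yao, W., Lindsay, B., Li, R. (2012). Local modal regression. *Journal of Nonparametric Statistics, 24,* 647–663.

Yin, D., Chen, Y., Ramchandran, K., Bartlett, P. (2018). Byzantine-robust distributed learning: Towards optimal statistical rates. *International Conference on Machine Learning, 80,* 5650–5659.

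Zhang, Y., Duchi, J. C., Wainwright, M. (2013). Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research, 14,* 3321–3363.
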